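# Optimal Confidence Limits for Non-negative Signals from Design Matrices with Non-zero Mean Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals from the debiased LASSO rest on a sparsity assumption, and non-negative design matrices are usually centered before use. We show that, for non-negative signals, the mean of the matrix can replace the sparsity assumption, and we determine the exact cost. Call a confidence limit *honest* if it has its nominal coverage for the realized matrix and every non-negative signal, however dense.

Let the $n\times p$ matrix have i.i.d. elements from a fixed law on $[0,1]$ with variance $v>0$. Let $p\ge n$ and $\log p\log n=o(n)$, and let the noise be Gaussian with known variance $\sigma^2$. Consider a signal with $s\to\infty$ elements well above $\sigma\sqrt{\log p/n}$ and negligible remaining mass. Let $\Delta\le 2s\log(ep/s)$ be the Donoho–Tanner threshold for non-negative recovery. If $\limsup\Delta/n<1$, the best honest limit for one of these elements has asymptotic variance exactly $\sigma^2/\{v(n-\Delta)\}$. A one-sided debiased LASSO attains this variance without knowing $s$. If $\liminf\Delta/n\ge1$, root-$n$ accuracy is impossible. After centering, all honest limits are trivial once $p/n$ exceeds a constant.

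Finally, we construct a randomized binary matrix that needs no condition on signal strength. It gives honest limits of variance $4\sigma^2/n$ at each fixed $s$-sparse signal when $s\log(ep/s)=o(n)$.

## 1 INTRODUCTION

In pooled testing and compressive optical imaging, a signal $x^*\in\mathbb R^p$ is observed through $n\le p$ measurements
$$z=Bx^*+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$
The matrix $B$ is typically binary, and signals such as viral loads or pixel intensities are non-negative. An $s$-sparse signal can be estimated from order $s\log(ep/s)$ measurements. We ask when these measurements also give a trustworthy confidence interval for one element $x_j^*$, and how short it can be.

**The debiased LASSO:** Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014] correct the LASSO estimate $\hat x_j$ by a weighted sum of residuals $w^\top(z-B\hat x)$. The bias that remains is $(B^\top w-e_j)^\top(x^*-\hat x)$. Its sign is unknown, so it is made negligible by assuming $n\gg s^2\log^2p$.

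This condition has been relaxed for Gaussian designs [Javanmard and Montanari, 2018, Bellec and Zhang, 2022, Celentano et al., 2023], and there are tests that allow dense signals [Zhu and Bradic, 2018]. Those guarantees average over the random design. They do not give coverage for all signals under the one matrix built into an instrument. Cai and Guo [2017] show that, for signed signals, interval length cannot in general adapt to unknown sparsity.

**The non-zero mean problem:** The debiasing theory is formulated for zero-mean designs. Zantye et al. [2026] bring Bernoulli matrices within its scope by differencing random pairs of rows and averaging over several pairings. Their analysis keeps the requirement $n\gg s^2\log^2p$.

**Earlier uses of non-negativity:** A non-zero mean is known to help in *recovering* non-negative signals [Donoho and Tanner, 2010, Slawski and Hein, 2013, Kueng and Jung, 2018]. For inference, the closest construction is that of Stanley et al. [2022]. They take affine limits whose bias has a known sign and optimize them under a prior. These limits have guaranteed coverage, and their length is studied by simulation.

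Shape constraints also permit adaptive confidence statements for monotone or convex functions [Cai et al., 2013] and for quantum states [Carpentier et al., 2015]. Yi and Neykov [2021] debias convex-constrained estimators under random designs. We know of no earlier exact efficiency bound or sharp threshold for limits valid on the whole orthant in the compressive regime.

**Contributions:** For non-negative signals and known $\sigma$, we prove the following.

1. For i.i.d. matrices, at signals made of many strong elements and a negligible remainder, we find the optimal limiting law of an honest confidence limit and attain it. Root-$n$ accuracy is possible up to the threshold for noiseless recovery, and no further (Theorem 1).
2. Centering makes honest inference impossible when $p/n$ exceeds a constant (Theorem 2).
3. For i.i.d. matrices with $n^{1+c}\le p\le e^{\sqrt n}$, weak elements bring back the quadratic sample size (Theorem 3). A structured binary matrix avoids this and needs no condition on signal strength (Theorem 4).

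## 2 CONFIDENCE LIMITS WITHOUT THE CENTERING OPERATION

Fix $\alpha\in(0,1/2)$ and put $\xi:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal CDF. Let $j\in[p]$ and $\varsigma\in\{+1,-1\}$. A possibly randomized statistic $U$ is an **honest limit** for $\varsigma x_j^*$ if
$$P_{x}(U\ge\varsigma x_j\mid B)\ge1-\alpha\quad\text{for every realization of }B\text{ and every }x\in\mathbb R_+^p.\tag{2}$$
Honest limits $U_+$ and $U_-$ give the interval $[-U_-,U_+]$, which has coverage at least $1-2\alpha$.

We study accuracy under the following assumption.

**(D)** The elements of $B$ are i.i.d. from a fixed law on $[0,1]$ with mean $\theta$ and variance $v>0$. Moreover $n\to\infty$, $p\ge n$ and $\log p\log n=o(n)$.

For Bernoulli matrices, $v=\theta(1-\theta)$. We write $A:=(B-\theta\mathbf 1\mathbf 1^\top)/\sqrt v$, and denote the columns of $B$ and $A$ by $b_k$ and $a_k$. The signal, the index $j$ and the sets $S$ below may depend on $n$ but not on $B$. The abbreviation w.h.p. means with probability tending to one.

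The key quantity is
$$\Delta=\Delta(s,p):=\inf_{\kappa\ge0}\big\{s(1+\kappa^2)+(p-s)E(g-\kappa)_+^2\big\},\qquad g\sim\mathcal N(0,1).\tag{3}$$
The curve $n=\Delta$ is the weak threshold of Donoho and Tanner [2005] for noiseless recovery of non-negative signals, written in the form of Amelunxen et al. [2014].

### 2.1 PROPOSED APPROACH: ONE-SIDED DEBIASING

The method has one tuning parameter $\gamma\ge1$. Put
$$\sigma_1:=\sigma\sqrt{1+\gamma^2},\quad \sigma_2:=\sigma\sqrt{1+\gamma^{-2}},\quad \lambda:=4\sigma_1\sqrt{\tfrac{\log p}{n}},\quad t:=\gamma\lambda,\quad \mu:=\gamma\sqrt{\tfrac{\log p}{n}}.$$

**Splitting the noise:** Draw $\zeta\sim\mathcal N(0,\sigma^2I_n)$ and set $z':=z+\gamma\zeta$ and $z'':=z-\zeta/\gamma$, as in Rasines and Young [2023]. Given $B$, these vectors are independent. They follow (1) with noise levels $\sigma_1$ and $\sigma_2$.

**Pilot estimate:** Start from $T=\emptyset$ and repeat the following update $\lceil\log_2p\rceil+1$ times:
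$$\hat x\in\arg\min_{x\ge0}\ \frac1{2n}\|z'-Bx\|_2^2+\lambda\sum_{k\notin T}x_k,\qquad T\leftarrow\{k:\hat x_k>2t\}.\tag{4}$$
This is a non-negative version of the multi-stage LASSO of Zhang [2010], applied to the uncentered matrix.

**Debiasing weights:** With the final $\hat x$, solve the convex program
$$\min_{w}\ \xi\sigma_2\|w\|_2+2u^\top\hat x\quad\text{subject to}\quad u=B^\top w-\varsigma e_j,\quad 0\le u\le\mu\mathbf 1,\tag{5}$$
and report
$$\hat U:=w^\top z''+\xi\sigma_2\|w\|_2.\tag{6}$$
If (5) is infeasible, set $\hat U=\infty$. Ties in (4) and (5) are broken by least norm.

Note that $w^\top z''=\varsigma\hat x_j+w^\top(z''-B\hat x)+u^\top\hat x$. Thus (6) is a debiased LASSO in which the usual constraint $|u|\le\mu\mathbf 1$ has been made one-sided. All results below are proved in Appendix S.5.

**Lemma 1** *For every $B$, $\gamma$ and $x^*\ge0$, whenever (5) is feasible,*
$$\hat U-\varsigma x_j^*=u^\top x^*+\sigma_2\|w\|_2(\xi+Z),\tag{7}$$
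*where $Z\sim\mathcal N(0,1)$ given $(B,z')$. The limit $\hat U$ is honest.*

The accuracy of $\hat U$ is governed by a geometric quantity. For a set $S\ni j$, define
$$D_S:=\min\{\|Bh\|_2:\ h_j=\varsigma,\ h_{S^c}\ge0\},\qquad N_S(h):=\sum_{k\notin S}\max(-h_k,0).$$

**Lemma 2** *Assume (D). Let $S\ni j$ have size $s\to\infty$, with $\limsup\Delta(s,p)/n<1$.*

*(a) There is $\Gamma=O_P(1)$ such that, for all $h\in\mathbb R^p$,*
$$\|h\|_2+\frac{\|h\|_1}{\sqrt s}\le\Gamma\Big(\frac{\|Bh\|_2}{\sqrt n}+\frac{N_S(h)}{\sqrt s}\Big).\tag{8}$$

*(b) $D_S^2=v(n-\Delta)+o_P(n)$.*

*(c) W.h.p. there is $w^\circ$ with $\|w^\circ\|_2=1/D_S$ such that $u^\circ:=B^\top w^\circ-\varsigma e_j$ is non-negative and vanishes on $S$. Moreover $\|u^\circ\|_\infty=O_P(\sqrt{\log p/n}+s^{-1/2})$.*

We now state the main result.

**Theorem 1** *Assume (D) and $\gamma\to\infty$. Let $x^*\ge0$, let $S\subseteq[p]$ have size $s$, and put $M:=\|x^*_{S^c}\|_1$. When $\Delta=\Delta(s,p)<n$, put*
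$$\tau^2:=\frac{\sigma^2}{v\,(n-\Delta)}.\tag{9}$$

*(a) (Upper bound.) If $\limsup\Delta/n<1$ and $x_k^*\ge4t$ for all $k\in S$, then*
$$E(\hat U-\varsigma x_j^*\mid B,z')\le(1+o_P(1))\,\xi\tau+O_P(\mu M).\tag{10}$$

*In the remaining parts, suppose that $s\to\infty$, that $\min_{k\in S}x_k^*\sqrt n/\sigma\to\infty$, and that $j\in S$ or $\varsigma=+1$.*

*(b) (Limiting law.) If the conditions of (a) hold and $\mu M=o(\tau)$, then*
$$P(\hat U-\varsigma x_j^*\ge y\tau)\to\Phi(\xi-y)\quad\text{for all }y\in\mathbb R.$$

*(c) (Optimality.) If $\limsup\Delta/n<1$, then every honest limit $U$ satisfies*
$$\liminf P(U-\varsigma x_j^*\ge y\tau)\ge\Phi(\xi-y)\quad\text{for all }y\ge0.$$

*(d) (Phase transition.) If $\liminf\Delta/n\ge1$, then every honest limit $U$ satisfies*
$$\liminf P(U-\varsigma x_j^*\ge y\sigma/\sqrt n)\ge1-\alpha\quad\text{for all }y\ge0.$$

**Remarks on Theorem 1:**

1. By (b) and (c), $\hat U$ asymptotically minimizes the probability of overshooting by $y\tau$, for every $y\ge0$ at once. The competitors in (c) may be tailored to the true signal, whereas $\hat U$ uses neither $S$ nor $s$.
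2. Formula (9) has the form of the least-squares variance with $\Delta$ unknown parameters. In this sense, protection against all non-negative signals costs $\Delta-s$ measurements beyond knowing the support.
3. Sparsity, signal strength and (D) affect only accuracy. If any of them fails, Lemma 1 still guarantees coverage.
4. The parameter $\gamma$ may grow arbitrarily slowly, and $t$ is of order $\gamma^2\sigma\sqrt{\log p/n}$. Part (a) allows any non-negative remainder outside $S$.
5. If $\gamma^3\|x^*\|_0\log p=o(\sqrt n)$, take $S=\{k:x_k^*\ge4t\}$. The bound (10) is then $(1+o_P(1))\xi\sigma/\sqrt{vn}$. So no strength condition is needed in the classical sparsity regime.
6. The simulations of Zantye et al. [2026] use $n=100$, $p=500$ and $s=5$. There $\Delta\approx26$, while $s^2\log^2p\approx966$. This only indicates scale, since our theorem is asymptotic.

### 2.2 A BASELINE: CENTERING BY DIFFERENCING

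Call a limit *centered* if its law given $B$ depends on $x^*$ only through $Ax^*$. This covers every function of $B$ and the differences $z_i-z_{i'}$, so it covers any number of pairings and any rule for aggregating them. It also covers limits computed after subtracting a scaled all-ones reference measurement, which is the baseline of Zantye et al. [2026].

**Theorem 2** *Assume (D) and $p\ge C_0n$, where $C_0$ depends only on the law of the elements. W.h.p. over $B$, all honest centered limits satisfy, at every $x^*\ge0$,*
$$P(U_+=\infty\mid B)\ge1-\alpha,\qquad P(-U_-\le0\mid B)\ge1-\alpha.$$

Differencing discards a single direction of the data. By Theorems 1 and 2, this direction decides whether honest inference has root-$n$ accuracy or is vacuous. There is no conflict with the results of Zantye et al. [2026], which claim coverage only for very sparse signals.

## 3 WEAK ELEMENTS AND THE CHOICE OF DESIGN

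**A limitation of i.i.d. matrices:** Some condition on signal strength is needed in Theorem 1, even for exactly sparse signals.

**Theorem 3** *Assume (D), with $n^{1+c}\le p\le e^{\sqrt n}$ for a fixed $c>0$. Let $s\log p/\sqrt n\to\infty$. For every honest $U_+$ there are $s$-sparse signals $x^*\ge0$, not depending on $B$, and $y_n\to\infty$ such that*
$$\liminf P(U_+-x_j^*\ge y_n\sigma/\sqrt n)\ge1-\alpha.$$

**A design with many local means:** The mean of an i.i.d. matrix reveals the total mass of the weak elements, but not where that mass lies. We therefore measure the masses of many small groups.

Let $m\in[2,n]$ be a power of two, and let $\mathbf 1,H_1,\dots,H_{m-1}$ be the columns of a Hadamard matrix of order $m$. Put
$$d:=\lfloor n/m\rfloor,\quad q:=\Big\lceil\frac p{m-1}\Big\rceil,\quad \epsilon:=\sqrt{\frac{8\log q}{d}},\quad r:=\lceil\epsilon d\rceil.$$
Choose $c_1,\dots,c_q\in\{\pm1\}^{d-r}$ with $|c_l^\top c_{l'}|\le\epsilon(d-r)$ for $l\ne l'$. Assign the $p$ coordinates to distinct slots $(g,l)\in[m-1]\times[q]$ uniformly at random. The column for slot $(g,l)$ is the binary vector
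$$\tfrac12\big\{\mathbf 1+H_g\otimes(\mathbf 1_r,\,c_l)\big\}.$$
If $j$ occupies slot $(g,l)$, put
$$w:=\frac2{m(1+\varsigma\epsilon)}\,H_g\otimes\Big(\frac\epsilon r\mathbf 1_r,\ \frac{\varsigma}{d-r}c_l\Big),\qquad \tilde U:=w^\top z+\xi\sigma\|w\|_2.\tag{11}$$
The columns and $w$ are padded with zeros to length $n$.

**Theorem 4** *Let $p\ge n\to\infty$ and $m\log(ep/m)=o(n)$.*

*(a) For large $n$, the vectors $c_l$ exist and $\tilde U$ is honest for every assignment.*

*(b) Let $x^*\ge0$ and $s=o(m)$, and let $M_s$ be the mass of $x^*$ outside its $s$ largest elements. Then, with $Z\sim\mathcal N(0,1)$,*
$$\tilde U-\varsigma x_j^*=(1+o(1))\frac{2\sigma}{\sqrt n}(\xi+Z)+o_P(1)\frac{M_s}{m}.$$

*(c) For any matrix with elements in $[0,1]$ and any set $S$ of size $s\ge2$, there is $j\in S$ with the following property. If $y\ge0$, $x^*\ge0$ and $\min_{k\in S}x_k^*\ge2y\sigma/\sqrt n$, then every honest limit satisfies*
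$$P\Big(U-\varsigma x_j^*\ge\big(1-\tfrac1s\big)\frac{2y\sigma}{\sqrt n}\Big)\ge\Phi(\xi-y).$$

**Remarks on Theorem 4:**

1. If $s\log(ep/s)=o(n)$, one can choose $m$ with $s=o(m)$ and $m\log(ep/m)=o(n)$. Each $s$-sparse signal then has limiting variance $4\sigma^2/n$, whatever its amplitudes. By (c), no matrix with elements in $[0,1]$ improves the constant 4 on all support coordinates of a strong signal as $s\to\infty$.
2. The random assignment is used only for accuracy. A signal chosen with knowledge of the matrix can widen the interval but cannot invalidate it.
3. The construction combines hashing with codes, as in Cormode and Muthukrishnan [2005], and Hadamard multiplexing [Harwit and Sloane, 1979], where the constant 4 is classical.

## 4 CONCLUSION

For non-negative signals in Gaussian noise of known variance, a non-zero mean allows informative confidence limits whose validity needs no sparsity. For i.i.d. matrices and signals with many strong elements, their optimal variance is $\sigma^2/\{v(n-\Delta)\}$, and root-$n$ accuracy ends at the Donoho–Tanner threshold. Centering destroys these limits when $p/n$ is large. A structured binary matrix removes the strength condition when $s\log(ep/s)=o(n)$.

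We have not determined the best design when $n$ is comparable to $s\log(ep/s)$. Unknown or Poisson noise, and the choice of $\gamma$ in finite samples, are also left open.

# Appendix

## S.5 PROOFS OF THEORETICAL RESULTS

Unmarked norms are Euclidean or operator norms. Constants $c,C$ do not depend on $n$ and may change between lines. The elements of $A$ are bounded, with mean zero and variance one.

The function $\Delta(\cdot,p)$ is an infimum of non-decreasing affine functions and vanishes at zero. It is therefore non-decreasing, concave and subadditive. Moreover,
$$s\le\Delta\le2s\log(ep/s),\qquad \Delta\sim2s\log(p/s)\ \text{ if }p/s\to\infty.\tag{S.1}$$
For the upper bound, take $\kappa^2=2\log(p/s)$ and use $E(g-\kappa)_+^2\le e^{-\kappa^2/2}$. For the asymptotic lower bound, fix $\delta>0$. If $\kappa^2\le(2-\delta)\log(p/s)$, the second term of (3) is at least $(p-s)P(g>\kappa+1)\gg s\log(p/s)$.

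### S.5.1 BASIC LEMMAS

**Lemma SL.1** *If $U$ is honest, $x\ge0$ and $x+h\ge0$, then*
$$P_x(U-\varsigma x_j\ge\varsigma h_j\mid B)\ge\Phi(\xi-\|Bh\|/\sigma).$$

**Proof:** The event has probability at least $\Phi(\xi)$ under $x+h$. Apply the Neyman–Pearson lemma to the two Gaussian laws. ■

The next lemma extends a universality law of Oymak and Tropp [2018] to asymmetric bounded elements and a constant column. We use their dissection of the index set, together with row exchanges in the manner of Montanari and Saeed [2022].

**Lemma SL.2** *Let $p=O(n)$ and $\tilde A:=[\mathbf 1,A]$. Let $\mathcal K\subset\mathbb R^{p+1}$ be non-empty, compact and deterministic, and contained in the centered ball of fixed radius $R$. With $g$ standard Gaussian, put*
$$\mathcal E:=E\min_{h\in\mathcal K}(\sqrt n\|h\|-g^\top h).$$
*Then $\min_{h\in\mathcal K}\|\tilde Ah\|\ge\mathcal E_+-o_P(\sqrt n)$. Equality holds up to $o_P(\sqrt n)$ if $\mathcal K$ is convex.*

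**Proof:** For a standard Gaussian $n\times(p+1)$ matrix $G$ in place of $\tilde A$, both statements hold with error $O_P(1)$. This is the Gaussian min-max theorem and its convex converse, combined with Gaussian concentration [Gordon, 1988, Thrampoulidis et al., 2015]. Write $F_{\mathcal K}(X):=\min_{h\in\mathcal K}\|Xh\|^2$. It suffices to show that $F_{\mathcal K}(\tilde A)-F_{\mathcal K}(G)=o_P(n)$.

*Concentration.* Let $X$ be $\tilde A$ or $G$, with rows $X_i$. Let $F^{(i)}$ and $h^{(i)}$ be the minimum and a minimizer when row $i$ is removed. Then
$$0\le F_{\mathcal K}(X)-F^{(i)}\le(X_ih^{(i)})^2,$$
and $h^{(i)}$ is independent of $X_i$. The Doob martingale over the rows therefore has uniformly sub-exponential conditional increments. For $\delta\le1$, this gives
$$P(|F_{\mathcal K}(X)-EF_{\mathcal K}(X)|>\delta n)\le2e^{-c\delta^2n}.\tag{S.2}$$

*Dissection.* Fix an integer $k$. Let $J$ range over the sets consisting of the index of the constant column and $k$ other indices. Put
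$$\mathcal K_J:=\{h\in\mathcal K:|h_i|\le R/\sqrt k\text{ for }i\notin J\}.$$
These sets cover $\mathcal K$, and there are at most $p^k$ of them. Discard the empty ones. Applying (S.2) to each gives $F_{\mathcal K}(X)=\min_JEF_{\mathcal K_J}(X)+o_P(n)$. It remains to prove
$$\lim_{k\to\infty}\limsup_{n\to\infty}\max_J\frac1n\big|EF_{\mathcal K_J}(\tilde A)-EF_{\mathcal K_J}(G)\big|=0.\tag{S.3}$$
Take $G$ independent of $A$. We compare both matrices with the hybrid $H:=[\tilde A_J,G_{J^c}]$. All three have mean squared operator norm $O(n)$.

*From $H$ to $G$.* The matrices $\tilde A_J^\top\tilde A_J/n$ and $G_J^\top G_J/n$ converge to $I_{k+1}$ in mean square. Their polar decompositions give an orthogonal matrix $O$, depending only on $(\tilde A_J,G_J)$, with $E\|O\tilde A_J-G_J\|^2=o(n)$. The matrix $OH$ has the law of $[O\tilde A_J,G_{J^c}]$. Hence $EF_{\mathcal K_J}(H)-EF_{\mathcal K_J}(G)=o(n)$, uniformly in $J$.

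*From $\tilde A$ to $H$.* Take a $\delta$-net of $\mathcal K_J$ of size at most $(3R/\delta)^{p+1}$. Replace the minimum by $-b^{-1}\log\sum_he^{-b\|Xh\|^2}$, summed over the net. The expectation changes by at most $Cn\{\delta+b^{-1}\log(3R/\delta)\}$.

Now exchange the rows one at a time. Given the other rows, row $X_i$ contributes $-b^{-1}\log Y$, where
$$Y:=\big\langle e^{-b(X_ih)^2}\big\rangle\in(0,1].$$
Here $\langle\cdot\rangle$ is an average over the net, with weights independent of $X_i$.

The moment $EY^l$ is an average of terms $E\exp\{-b\sum_{a\le l}(X_ih^a)^2\}$ with $h^1,\dots,h^l\in\mathcal K_J$. Lindeberg replacement of the elements outside $J$ changes each term by at most
$$C_{b,l}\sum_{a\le l}\sum_{i'\notin J}|h_{i'}^a|^3\le C'_{b,l}/\sqrt k.$$
By Jensen's inequality, $0\le-\log Y\le b\langle(X_ih)^2\rangle$, which is bounded in $L^2$. We may therefore truncate $-\log Y$ at a large level and approximate the truncated function uniformly by a polynomial on $[0,1]$. For fixed $b$, the change per row thus tends to zero as $k\to\infty$, uniformly in $n$, $J$ and the weights. Letting $k\to\infty$, then $b\to\infty$, then $\delta\to0$ proves (S.3). ■

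Part (b) of the next lemma uses the known link between half-space depth and random convex hulls; see Hayakawa et al. [2023].

**Lemma SL.3** *Let $a_1,\dots,a_N$ be independent columns distributed as those of $A$. Let $f\in\mathbb R^n$ be deterministic with $\|f\|_\infty\to0$.*

*(a) Suppose $\Lambda\to\infty$, $\Lambda=o(N)$ and $\|f\|^2\le(2-\delta)\log\Lambda$ for a fixed $\delta>0$. Then some probability vector $\pi$ satisfies*
$$\Big\|\sum_k\pi_ka_k-f\Big\|=O_P\big(1+\sqrt{\Lambda n/N}\big).$$

*(b) If $N\ge Cn$ for a large constant $C$ and $\|f\|^2\le\frac12\log(N/n)$, then $f\in\mathrm{conv}(a_1,\dots,a_N)$ w.h.p.*

**Proof:** For large $n$, the function $\ell(a):=\prod_{i}(1+f_ia(i))$ is a density with respect to the law of a column. It defines a product law $Q$ with mean $f$, whose coordinates are bounded and have variances $1+o(1)$.

(a) Under $Q$, the variable $\log\ell$ has mean $(\frac12+o(1))\|f\|^2$ and variance $O(\|f\|^2)$. Chebyshev's inequality gives $Q(\ell>\Lambda)\to0$. Put $\ell_k:=\ell(a_k)1\{\ell(a_k)\le\Lambda\}$. Then
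$$E\ell_k\to1,\qquad E\ell_k^2\le\Lambda,\qquad E\ell_k^2\|a_k-f\|^2\le C\Lambda n.$$
Also $\|E\ell_k(a_k-f)\|\le C$, by the Cauchy–Schwarz inequality under $Q$ in each unit direction. Take $\pi_k\propto\ell_k$, and apply Chebyshev's inequality to the averages of $\ell_k$ and $\ell_k(a_k-f)$.

(b) For a unit vector $e$, the variable $Y=e^\top(a-f)$ has $E_QY=0$, $E_QY^2\ge1/2$ and $E_QY^4\le C$. Hence $Q(Y\ge0)\ge c$. Since $E\ell^2\le e^{\|f\|^2}$, the Cauchy–Schwarz inequality gives $P(Y\ge0)\ge\epsilon_0:=c^2\sqrt{n/N}$.

By the $\epsilon$-net theorem [Blumer et al., 1989], the sample meets every half-space of probability at least $\epsilon_0$, except with probability at most
$$2\{2eN/(n+1)\}^{n+1}2^{-\epsilon_0N/2}.$$
This tends to zero when $N/n$ exceeds a large constant. On the complementary event, no hyperplane strictly separates $f$ from the sample. ■

**Lemma SL.4** *Fix a matrix $B$ with elements in $[0,1]$. Suppose (8) holds, with $\Gamma\ge1$, for a set $S^+\supseteq S$ of size $s^+$. Let $\gamma\ge4\Gamma^2$, and let $x^*\ge0$ satisfy $x_k^*\ge4t$ on $S$. With probability at least $1-4/p$, the pilot satisfies*
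$$\|\hat x_{S^c}\|_1+\|(x^*-2\hat x)_+\|_1\le C_\Gamma M,$$
*where $M=\|x_{S^c}^*\|_1$ and $C_\Gamma$ is an increasing function of $\Gamma$ alone.*

**Proof:** Let $\eta':=z'-Bx^*$. By (8), the least singular value of $B_S$ is at least $\sqrt n/\Gamma$. Obtain $x^\circ$ from $x^*$ by adding $(B_S^\top B_S)^{-1}B_S^\top\eta'$ on $S$. Put $g:=B^\top(z'-Bx^\circ)/n$, so that $g_S=0$. Gaussian tail bounds give, with probability at least $1-4/p$,
$$\|g\|_\infty\le\lambda/2,\qquad\|x^\circ-x^*\|_\infty\le\Gamma\lambda/2\le t/2.$$
We work on this event. In particular, $x^\circ\ge0$.

Consider a stage of (4) with input $T$. Put $h:=\hat x-x^\circ$ and $d:=|T\triangle S|$. Since $\hat x\ge0$, we have $N_{S^+}(h)\le M$. First-order optimality gives $\|Bh\|^2/n\le(g-\lambda\mathbf 1_{T^c})^\top h$. It follows that $\|Bh\|^2/n\le\frac32\lambda\|h\|_1$, and also that
$$\frac{\|Bh\|^2}n+\frac\lambda2\|\hat x_{(S\cup T)^c}\|_1\le\lambda\sqrt d\,\|h\|+\frac32\lambda M.\tag{S.4}$$
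If $k\in S$ and $x_k^*>2\hat x_k$, then $|h_k|\ge3x_k^*/8$. Therefore
$$\|(x^*-2\hat x)_+\|_1\le M+\min\{3\|h\|_1,\ 2\|h\|^2/t\}.\tag{S.5}$$

*Case $M>\lambda s^+$.* By (8),
$$\|h\|_1\le\Gamma\Big\{\big(\tfrac32\lambda s^+\|h\|_1\big)^{1/2}+M\Big\}.$$
Hence $\|h\|_1\le C_\Gamma M$. The claim follows from (S.5) and $\|\hat x_{S^c}\|_1\le M+\|h\|_1$.

*Case $M\le\lambda s^+$.* Now $M^2/s^+\le\lambda M$, so (8) and (S.4) give
$$\|h\|^2\le4\Gamma^4\lambda^2d+10\Gamma^2\lambda M.$$
Any index at which the updated set differs from $S$ either has $|h_k|\ge t$, or lies outside $S$ and has $x_k^*>t$. The next value of $d$ is therefore at most
$$\|h\|^2/t^2+M/t\le d/4+C_\Gamma M/t.$$
The input to the last stage thus has $d\le1/2+C_\Gamma M/t$. As $d$ is an integer, $d\le2C_\Gamma M/t$.

At the last stage we obtain $\|h\|^2\le C_\Gamma\lambda M$ and $\sqrt d\|h\|\le C_\Gamma M$. The claim follows from (S.4), (S.5) and $\|\hat x_{T\setminus S}\|_1\le M+\sqrt d\|h\|$. ■

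### S.5.2 PROOF OF LEMMA 1

Given $(B,z')$, the vector $w$ is fixed and $z''\sim\mathcal N(Bx^*,\sigma_2^2I_n)$. Since $w^\top Bx^*=\varsigma x_j^*+u^\top x^*$, we obtain (7). Since $u^\top x^*\ge0$, the limit covers whenever $Z\ge-\xi$. ■

### S.5.3 PROOF OF LEMMA 2

Put $\beta:=\theta/\sqrt v>0$ and $\bar B:=B/\sqrt v=A+\beta\mathbf 1\mathbf 1^\top$. Let $S':=S\setminus\{j\}$, and fix $\epsilon>0$ with $\Delta\le(1-\epsilon)n$ for large $n$. Note that $D_S\le\|b_j\|\le\sqrt n$.

It suffices to prove (a) and (b) along a further subsequence of every subsequence. We may thus assume that $s/n$ converges and that $\Delta/n\to\rho<1$.

**Parts (a) and (b) when $\lim s/n>0$.** By (S.1), $p=O(n)$, and we may assume that $p/n$ converges. Lift $h$ to $\tilde h:=(\beta\mathbf 1^\top h,h)$, so that $\bar Bh=\tilde A\tilde h$. For a standard Gaussian vector $g=(g_0,\dots,g_p)$, put
$$\psi(\kappa):=(g_0+\kappa/\beta)^2+\sum_{k\in S}(g_k-\kappa)^2+\sum_{k\notin S}(g_k-\kappa)_+^2.$$
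Let $\kappa$ attain (3). It is bounded because $s\kappa^2\le n$, and hence $E\psi(\kappa)=\Delta+O(1)$.

For (a), take $\mathcal K=\{\tilde h:\|\tilde h\|=1,\ N_S(h)\le\delta\sqrt n\}$. We have the identity
$$g^\top\tilde h=(g_0+\kappa/\beta)\tilde h_0+\sum_{k=1}^p(g_k-\kappa)h_k.$$
For $\tilde h\in\mathcal K$ and any $K>0$, it gives
$$g^\top\tilde h\le\psi(\kappa)^{1/2}+K\delta\sqrt n+\Big\{\sum_{k\notin S}(\kappa-K-g_k)_+^2\Big\}^{1/2}.$$
Choose $K$ large and then $\delta$ small, so that the last two terms have total mean at most $\epsilon\sqrt n/4$. Then $\mathcal E\ge\epsilon\sqrt n/4-O(1)$. By Lemma SL.2 and homogeneity, w.h.p. every $h$ satisfies
$$\|\tilde h\|\le\max\Big\{\frac{5\|\bar Bh\|}{\epsilon\sqrt n},\ \frac{N_S(h)}{\delta\sqrt n}\Big\}.\tag{S.6}$$
Since $\|h\|_1\le\sqrt p\|h\|$ and $p=O(s)$, this proves (a).

For (b), let $\mathcal T:=\{\tilde h:h_j=0,\ h_{S^c}\ge0\}$, and let $\Pi$ be the projection onto this cone. The polar cone consists of the vectors $(-\kappa/\beta,\ \kappa\mathbf 1-u+ce_j)$ with $\kappa,c\in\mathbb R$, $u\ge0$ and $u_S=0$. Therefore
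$$\|\Pi g\|^2=\min_{\kappa\in\mathbb R}\{\psi(\kappa)-(g_j-\kappa)^2\}=\Delta+o_P(n).$$
For the second equality, divide the convex function in braces by $n$. It converges pointwise in probability to a strongly convex function whose minimizer is non-negative, so its minimum converges as well.

The feasible set for $D_S$ lifts to $\varsigma(0,\,e_j-\mathbf 1_{S'}/(s-1))+\mathcal T$. By (S.6), the lifted minimizer has bounded norm w.h.p. Also $\|\mathbf 1_{S'}/(s-1)\|\to0$ and $\|\tilde A\|=O_P(\sqrt n)$. For a large fixed $R$, it follows that
$$D_S/\sqrt v=\min_{x\in\mathcal K}\|\tilde Ax\|+o_P(\sqrt n),\qquad\mathcal K:=\varsigma e_j+\{x\in\mathcal T:\|x\|\le R\}.$$
This set is convex, and $e_j\perp\mathcal T$. For $R\ge\epsilon^{-1/2}$,
$$\mathcal E=E\min_{0\le r\le R}\big\{\sqrt{n(1+r^2)}-r\|\Pi g\|\big\}=\sqrt{n-\Delta}+o(\sqrt n).$$
Lemma SL.2 now gives (b).

**Parts (a) and (b) when $s/n\to0$.** Put $L:=2\log(p/s)\to\infty$. By (S.1), $sL/n\to\rho$.

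*Step 1: approximate dual vectors.* Fix $\nu\in(\sqrt\rho,1)$. Let $y$ be a deterministic vector supported on $S$ with $\|y\|\to1$, and let $m\to0$ be deterministic. Put
$$w:=(Ay+c_0\mathbf 1)/n,\qquad c_0:=m/\beta-\mathbf 1^\top Ay/n=o_P(1).$$
Then $\beta\mathbf 1^\top w=m$, and $w$ depends only on $A_S$. Moreover $\sqrt n\|w\|\to1$ in probability, and $\sqrt n\|w\|_\infty\le C\sqrt{\log n/n}$ w.h.p. A variance calculation gives $\|A_S^\top w-y_S\|=O_P(\sqrt{s/n})$.

Choose $\delta>0$ such that $t_0:=\sqrt{(1+\delta)L}\le\nu\sqrt{n/s}$ for large $n$. Since $L\log n=o(n)$, Bernstein's inequality gives, w.h.p. over $A_S$,
$$P(\sqrt n|a_k^\top w|>x\mid A_S)\le2e^{-Lx/(2t_0)}\qquad(x\ge t_0,\ k\notin S).$$
Integrating this bound shows that $\sum_{k\notin S}(|a_k^\top w|-\nu/\sqrt s)_+^2$ has conditional mean at most $Cpe^{-L/2}/n=Cs/n$.

Thus $\bar B^\top w$ is within $o_P(1)$, in Euclidean norm, of $y+m\mathbf 1+d$, where $d_S=0$ and $\|d\|_\infty\le\nu/\sqrt s$. Uniformly in $h$, it follows that
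$$(y+m\mathbf 1+d)^\top h\le(1+o_P(1))\|\bar Bh\|/\sqrt n+o_P(1)\|h\|.\tag{S.7}$$

*Step 2: part (a).* Take $y=-\mathbf 1_S/\sqrt s$ and $m=1/\sqrt s$. The vector on the left of (S.7) vanishes on $S$, and its other elements lie in $[(1-\nu)/\sqrt s,\ 2/\sqrt s]$. Hence, w.h.p.,
$$\frac{\|h_{S^c}\|_1}{\sqrt s}\le C\Big(\frac{\|\bar Bh\|}{\sqrt n}+\frac{N_S(h)}{\sqrt s}\Big)+o_P(1)\|h\|.\tag{S.8}$$

Let $P_0:=I-\mathbf 1\mathbf 1^\top/n$, so that $\|P_0Ah\|\le\|\bar Bh\|$. For a fixed unit vector $h$, the inequalities of Bernstein and Hoeffding give
$$P\big(\big|\|P_0Ah\|^2/n-1\big|>1/4\big)\le4e^{-cn}.$$
Let $k:=\lceil c_1s\rceil$, with $c_1$ small. There are at most $e^{c_1n}$ sets $T$ of size $k$, and $s+k=o(n)$. A union bound over $1/4$-nets shows that, w.h.p., all the matrices $P_0A_{S\cup T}/\sqrt n$ have singular values in $[1/2,3/2]$.

Split $S^c$ into blocks of size $k$, in decreasing order of $|h_i|$. The norms of the blocks after the first sum to at most $\|h_{S^c}\|_1/\sqrt k$. Consequently,
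$$\|h\|\le2\|\bar Bh\|/\sqrt n+4\|h_{S^c}\|_1/\sqrt k.$$
Together with (S.8) and $\|h_S\|_1\le\sqrt s\|h\|$, this proves (a).

*Step 3: lower bound in (b).* Take $m=\nu/\sqrt s$ and
$$y=y_\nu:=\varsigma\sqrt{1-\nu^2}\,e_j-\nu\mathbf 1_S/\sqrt s.$$
For the minimizer $h$ defining $D_S$, the left side of (S.7) is at least $\sqrt{1-\nu^2}$. By (a), $\|h\|=O_P(1)$. Hence $D_S^2/(vn)\ge1-\nu^2-o_P(1)$. Let $\nu\downarrow\sqrt\rho$.

*Step 4: upper bound in (b).* If $\rho=0$, use $h=\varsigma(e_j-\mathbf 1_{S'}/(s-1))$. Then $\|\bar Bh\|^2=\|Ah\|^2=n+o_P(n)$.

If $\rho>0$, fix $\nu\in(0,\sqrt\rho)$ and put $f:=-\nu Ay_\nu/\sqrt s$. Then $\|f\|^2=(\nu^2/\rho+o_P(1))L$. Also $\|f\|_\infty\le C\sqrt{\log n/s}$ w.h.p., and this bound tends to zero because $s\asymp n/L$.

Apply Lemma SL.3(a) to the columns outside $S$, conditionally on $A_S$, with $\Lambda=(p/s)^{1-\delta}$ and $\delta$ small. It gives a probability vector $\pi$ on $S^c$ with $\|A\pi-f\|=o_P(\sqrt{n/s})$.

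Set $h:=y_\nu-(\mathbf 1^\top y_\nu)\pi$, and note that $-\mathbf 1^\top y_\nu=\nu\sqrt s+O(1)$. For large $n$, we have $\mathbf 1^\top h=0$, $h_{S^c}\ge0$ and $h_j=\varsigma\sqrt{1-\nu^2}+o(1)$. Moreover,
$$\|\bar Bh-(1-\nu^2)Ay_\nu\|=o_P(\sqrt n).$$
Rescaling $h$ gives $D_S^2/(vn)\le1-\nu^2+o_P(1)$. Let $\nu\uparrow\sqrt\rho$.

**Part (c).** Let $h^\circ$ attain $D_S$. The vector $r:=Bh^\circ$ is the unique point of least norm in a polyhedron, and it is non-zero w.h.p. by (b). The optimality conditions are
$$b_k^\top r=0\ \ (k\in S'),\qquad b_k^\top r\ge0,\quad h_k^\circ\,b_k^\top r=0\ \ (k\notin S).$$
They give $\varsigma b_j^\top r=\|r\|^2$. So $w^\circ:=r/\|r\|^2$ has the stated norm, with $u^\circ\ge0$ and $u_S^\circ=0$.

If $u_k^\circ>0$, then $h_k^\circ=0$. In that case $r$ equals the least-norm point $r^{(k)}$ computed without column $k$, which is independent of $a_k$. By Hoeffding's inequality, w.h.p. $|a_k^\top r^{(k)}|\le C\sqrt{\log p}\,\|r^{(k)}\|$ for all $k\notin S$.

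Averaging the equations $b_k^\top r=0$ over $S'$ gives
$$\theta|\mathbf 1^\top r|\le\sqrt v\,\|r\|\,\|A\mathbf 1_{S'}\|/(s-1)=O_P(\sqrt{n/s})\|r\|.$$
Since $b_k=\theta\mathbf 1+\sqrt v\,a_k$, we obtain $\|u^\circ\|_\infty=O_P(\sqrt{\log p}+\sqrt{n/s})/D_S$. Part (b) completes the proof. ■

### S.5.4 PROOF OF THEOREM 1

**Part (a):** Put $\gamma':=\min(\gamma,\sqrt{n/\log p})$ and $s_0:=\lceil n/(\gamma'\log p)\rceil$. Then
$$s_0\to\infty,\qquad s_0\log p=o(n),\qquad s_0\mu^2\to\infty.$$
Let $S^+:=S\cup\{j\}\cup[s_0]$. By subadditivity and (S.1), $\Delta(|S^+|,p)=\Delta+o(n)$.

Apply Lemma 2 to $S^+$. W.h.p. the vector $w^\circ$ is feasible in (5), and $\sigma_2\|w^\circ\|=(1+o_P(1))\tau$. Also $\gamma\ge4\Gamma^2$ w.h.p., so Lemma SL.4 applies. Using $0\le u\le\mu\mathbf 1$ and then the optimality of $w$,
$$\begin{aligned}\xi\sigma_2\|w\|+u^\top x^*&\le\xi\sigma_2\|w\|+2u^\top\hat x+\mu\|(x^*-2\hat x)_+\|_1\\&\le\xi\sigma_2\|w^\circ\|+2\mu\|\hat x_{S^c}\|_1+\mu\|(x^*-2\hat x)_+\|_1\\&\le(1+o_P(1))\xi\tau+O_P(\mu M).\end{aligned}$$
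By (7), this is (10).

For (b) and (c), let $h^\circ$ attain $D:=D_{S\cup\{j\}}$. Since $j\in S$ or $\varsigma=+1$, we have $h^\circ_{S^c}\ge0$. Lemma 2 gives $\|h^\circ\|_\infty=O_P(1)$ and $\tau D/\sigma\to1$ in probability.

**Part (b):** By (a), $u^\top x^*=O_P(\tau)$. Hence $\|u_S\|_1=O_P(\tau/t)=o_P(1)$, and
$$\|w\|D\ge w^\top Bh^\circ=1+u^\top h^\circ\ge1-\|u_S\|_1\|h^\circ\|_\infty=1-o_P(1).$$
So $\sigma_2\|w\|\ge(1-o_P(1))\tau$. Together with (a) and $u^\top x^*\ge0$, this forces $\sigma_2\|w\|/\tau\to1$ and $u^\top x^*/\tau\to0$ in probability. The claim follows from (7).

**Part (c):** Since $\tau=O(\sigma/\sqrt n)$, the condition on $\min_{k\in S}x_k^*$ gives $x^*+y\tau h^\circ\ge0$ w.h.p. Apply Lemma SL.1 with $h=y\tau h^\circ$, and average over $B$.

**Part (d):** Fix $\delta\in(0,1)$. Each increment of $\Delta(\cdot,p)$ is at most $\Delta(1,p)=o(n)$. Hence $S$ has a subset, containing $j$ if $j\in S$, whose value of $\Delta$ is $(1-\delta)n+o(n)$. Its size tends to infinity by (S.1). Part (c), applied to this subset, bounds the limit inferior in (d) from below by $\Phi(\xi-2y\sqrt{v\delta})$. Let $\delta\downarrow0$. ■

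### S.5.5 PROOF OF THEOREM 2

Put $\phi:=c\sqrt{\log(p/n)/n}$, with $c$ small. Then $\phi\to0$. Condition on $a_j$, and apply Lemma SL.3(b) with $f=\pm\phi a_j$. W.h.p.,
$$\pm\phi a_j\in\mathrm{conv}\{a_k:k\ne j\}.\tag{S.9}$$
On this event, any change in $x_j^*$ can be cancelled in $Ax^*$ by increasing other elements. So for every $x^*\ge0$ and $y\ge0$ there is $x'\ge0$ with $x_j'=y$ and $Ax'=Ax^*$.

A centered limit has the same law under $x^*$ and $x'$. Honesty at $x'$ gives $P_{x^*}(U_+\ge y\mid B)\ge1-\alpha$, and we let $y\to\infty$. For $U_-$, take $y=0$. ■

### S.5.6 PROOF OF THEOREM 3

We use a second-moment argument of the kind in Ingster et al. [2010]. Choose $\omega\to\infty$ with $\omega\le\min\{\log n,\ s\log p/(2\sqrt n)\}$, and put
$$q:=\lceil\omega\sqrt n/\log p\rceil\le s,\qquad b^2:=\omega^{-3/2}\log p.$$
Let $T$ be a uniform $q$-subset of $[p]\setminus\{j\}$, independent of $B$. Take $x^*=b\sigma(vn)^{-1/2}\mathbf 1_T$. This signal has $x_j^*=0$ and mass $M=qb\sigma/\sqrt{vn}$.

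Let $P_1$ be the resulting law of $(B,z)$, and let $P_2$ be the law of $(B,\theta M\mathbf 1+\eta)$. With $T'$ an independent copy of $T$,
$$1+\chi^2(P_1,P_2)=E\exp\{b^2(A\mathbf 1_T)^\top(A\mathbf 1_{T'})/n\}.$$
Given $T$ and $T'$, the inner product is a sum of $n$ independent terms. Each has mean $|T\cap T'|$ and sub-exponential norm $O(q)$. Since $b^2q/n\to0$,
$$1+\chi^2(P_1,P_2)\le e^{Cb^4q^2/n}\,Ee^{b^2|T\cap T'|}\le\exp\Big\{\frac{Cb^4q^2}n+\frac{q^2e^{b^2}}{p-1}\Big\}.$$
The last step compares the hypergeometric law with the binomial law. We have $b^4q^2/n=O(1/\omega)$, $q^2=O(n)$ and $e^{b^2}=p^{o(1)}$. Hence the total variation distance between $P_1$ and $P_2$ tends to zero.

On the event (S.9), choose a probability vector $\pi$ on $[p]\setminus\{j\}$ with $A\pi=-\phi a_j$. The non-negative signal
$$x':=M(\phi e_j+\pi)/(1+\phi)$$
satisfies $Bx'=\theta M\mathbf 1$. Since $\log(p/n)\asymp\log p$, it also satisfies $x_j'\ge c\,\omega^{1/4}\sigma/\sqrt n$. Honesty at $x'$ gives
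$$P_2(U_+\ge c\,\omega^{1/4}\sigma/\sqrt n)\ge1-\alpha-o(1).$$
The same bound holds under $P_1$, and therefore for at least one fixed $T$. ■

### S.5.7 PROOF OF THEOREM 4

**Part (a):** We have $2\le q\le3p/m$. Hence $d\to\infty$, $\epsilon\to0$, $\epsilon d\to\infty$ and $md/n\to1$. For large $n$, $d-r\ge d/2$. By Hoeffding's inequality, independent random sign vectors violate the required bound with probability at most
$$q(q-1)e^{-\epsilon^2(d-r)/2}<1.$$
So the vectors $c_l$ exist.

The vector $H_g$ is orthogonal to $\mathbf 1$ and to the other Hadamard columns. Thus $w^\top b_k=0$ unless $k$ lies in the group $g$ of $j$. If $k$ occupies slot $(g,l')$, then
$$w^\top b_k=\frac{\epsilon+\varsigma c_l^\top c_{l'}/(d-r)}{1+\varsigma\epsilon}.$$
This equals $\varsigma$ for $k=j$, and lies in $[0,3\epsilon]$ otherwise. So $u:=B^\top w-\varsigma e_j\ge0$, and
$$\tilde U-\varsigma x_j^*=u^\top x^*+\sigma\|w\|(\xi+Z).$$
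Honesty follows as in Lemma 1.

**Part (b):** From (11),
$$\|w\|^2=\frac4{m(1+\varsigma\epsilon)^2}\Big(\frac{\epsilon^2}r+\frac1{d-r}\Big)=\frac{4+o(1)}n.$$
Each $k\ne j$ lies in the group of $j$ with probability at most $1/(m-1)$. Since $s=o(m)$, w.h.p. this group contains none of the $s$ largest elements other than $j$. The remaining elements contribute expected mass at most $M_s/(m-1)$. Markov's inequality gives $u^\top x^*=O_P(\epsilon)M_s/m$, and $\epsilon\to0$.

**Part (c):** For $j\in S$, put $h^{(j)}:=e_j-\mathbf 1_S/s$. Numbers in $[0,1]$ have empirical variance at most $1/4$. Applying this to each row of $B_S$ gives
$$\frac1s\sum_{j\in S}\|Bh^{(j)}\|^2\le\frac n4.$$
Choose $j$ with $\|Bh^{(j)}\|^2\le n/4$. Since $\|h^{(j)}\|_\infty\le1$, Lemma SL.1 applies with $h=2\varsigma y\sigma h^{(j)}/\sqrt n$ and gives the claim. ■
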